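\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Throughput and Latency Laws for
Information-Centric Networks with Independent Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a wireless information-centric network, a request may be answered by a
cache before it reaches the server. Azimdoost, Westphal and Sadjadpour found
the orders of latency and throughput capacity for path-wise and ring search on
a grid, and for path-wise search in a random network. We give one short proof
of all six laws. The model is theirs: one server, a fixed catalog, independent
caches with a common presence probability for each item, latency counted in
hops, and capacity measured by steady-state mean flows under the protocol
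model. Let $\rho<1$ be the smallest presence probability and $N$ the mean
number of nodes per cell. We show that the latency has order $(1-\rho)\ell$
and the capacity has order $1/((1-\rho)N\ell^2)$, where $\ell$ is an explicit
search radius. For random networks this holds with high probability when
$N\ge(1+\epsilon)\ln n$. The six laws are the case in which $\rho$ stays away
from one.
\end{abstract}

\section{Introduction}

A user of an information-centric network asks for an item by name, and any
node that holds a copy may supply it \cite{Jacobson}. Caching thus shortens
downloads and relieves the server. Azimdoost, Westphal and Sadjadpour
\cite{AWS} quantified both effects for wireless networks with one server, a
fixed catalog and independent caches. Their main results
\cite[Theorems 2 and 3]{AWS} give the orders\footnote{We write $f\preceq g$
or $g\succeq f$ for $f=O(g)$, and $f\equiv g$ for $f=\Theta(g)$. Constants may
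depend on the fixed parameters of the model, but not on $n$, the presence
probabilities, the routes or the position of the server.} of latency and
throughput capacity in three scenarios.

Their proof writes out the distribution of the hop count in each scenario. It
estimates the resulting double sums in seven parameter ranges, using closed
forms, integrals and the error function, and then makes a second round of such
calculations for the traffic at the server. This paper answers two questions
about that proof:
\begin{enumerate}
\item Can all the scenarios and ranges be treated at once?
\item Can the traffic in every cell be bounded without knowing how the routes
overlap?
\end{enumerate}

Both answers come from one length, the radius $\ell$ at which a search starts
to be likely to succeed. Few downloads are much longer than $\ell$, so a cell
works mainly for the nodes within distance $O(\ell)$, whatever the routes are.
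Conversely, a node closer than $\ell$ to the server that lacks the rarest item
has a fair chance of fetching it from the server. Latency is therefore
governed by the radius of a ball, and congestion by the number of nodes in it.

Theorems \ref{thm:lat} and \ref{thm:cap} make this precise. They contain
Theorems 2 and 3 of \cite{AWS}, and also allow the presence probabilities to
tend to one. No result of \cite{AWS} is used. That paper has a further formula
for location-dependent probabilities \cite[Theorem 1]{AWS}. We prove it as an
upper bound, and show that it is not an equality in general.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model}
sets out the model. Section \ref{sec:thms} proves the theorems from two
lemmas, whose proofs are in the Appendix. Section \ref{sec:disc} treats
unequal caches, and Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

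The model, the six laws and the observation that the server is the bottleneck
are due to \cite{AWS}. An earlier version \cite{AWS12} applies the same method
to equally popular items. The protocol model comes from Gupta and Kumar
\cite{GK}. The packing argument and the cell schedule in our Lemma
\ref{lem:sched}, and the estimate of cell occupancy, are standard in that line
of work \cite{GK,XK}. We include their proofs for completeness.

Parts of the problem have short treatments in other models. Jin et al.\
\cite{Jin} obtain the delay along one path of caches as the mean of a
truncated geometric variable, which is the mechanism behind the path-wise
latency law. They do not treat congestion. Mahdian and Yeh \cite{MY} derive
the throughput of nearest-copy routing by counting the routes through a cell,
as we do. Their count uses the symmetry of a torus, on which all cells have
the same mean load. A fixed server breaks this symmetry, and the largest load
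can then be of higher order than the average.

We use a tail bound on the length of a download in place of symmetry.
Controlling a local quantity through a radius with an exponential tail is a
familiar device in geometric probability, where it is called stabilization
\cite{PY}. Our contribution is to use it to replace the calculations of
\cite{AWS}.

\section{Preliminaries}\label{sec:model}

\subsection{Network Model}

There are $n$ nodes with transmission range $r=r(n)$, grouped into cells. A
server holding every item lies in a cell $s$. In \cite{AWS} this is the
central cell, but here it may be any cell. A sender transmits to one receiver
within range at $W=\Theta(1)$ bits per second. Under the protocol model, it
succeeds exactly when all other senders are at least $(1+\Delta)r$ from the
receiver, where $\Delta>0$ is fixed.

\subsubsection{Grid Network}
The nodes fill a square or a diamond in the square lattice of spacing $r$.
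Each node is a cell, and we put $N=1$.

\subsubsection{Random Network}
The nodes are independent and uniform in the unit square. It is tiled by
square cells of side $\Theta(r)$, small enough that nodes in cells sharing an
edge are within range. The mean number of nodes in a cell is $N\equiv nr^2$.
Forwarding needs a node in every cell, so we take the connectivity condition
$r\succeq\sqrt{\log n/n}$ of \cite{AWS} in the explicit form
$N\ge(1+\epsilon)\ln n$, for any fixed $\epsilon>0$.

The number $X$ of nodes in a cell is binomial. The Chernoff bounds
\cite[Theorems 4.4 and 4.5]{MU} give $\Pr(X\ge eN)\le e^{-N}$ and
$\Pr(X\le bN)\le e^{-N(1-b+b\ln b)}$ for $0<b<1$. For small enough
$b=b(\epsilon)$, both are at most $1/n$. There are $n/N$ cells, so all of them
have $\Theta(N)$ nodes with probability at least $1-2/N\to1$. We fix such a
placement from now on.

\smallskip
In either network, let $d$ be the number of horizontal and vertical steps
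between two cells, a node being identified with its cell. Let $L$ be one plus
the largest distance. Then $L\equiv\sqrt n$ in the grid, $L\equiv1/r$ in the
random network, and $n\equiv NL^2$ in both. Counting lattice points gives, for
every cell $x$,
\begin{equation}\label{eq:ball}
\#\{v:d(v,x)\le t\}\equiv N\min(t,L)^2\qquad(t\ge1).
\end{equation}

\subsection{Content Discovery Algorithm}

A node $v$ searches in rounds, starting with its own cache in round $0$.

\subsubsection{Path-wise Discovery}
The request follows a shortest path of cells $x_0,x_1,\dots$ from $v$ to $s$.
Round $t\ge1$ inspects the caches in $x_t$, and round $1$ also inspects the
other caches in $x_0$. The path may be chosen by any rule independent of the
cache contents. If the rule is random, we condition on its outcome.

\subsubsection{Expanding Ring Search}
In the grid, round $t$ inspects all nodes at distance $t$ from $v$.

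\smallskip
Either search reaches the server in round\footnote{Thus a node in cell $s$ is
counted as one hop from the server. In the grid this concerns a single node,
and serving it at no cost would change none of the orders.}
$D_v=\max(1,d(v,s))\le L$. Let $h_{v,k}\le D_v$ be the first round in which
item $k$ is found. Ties between copies may be broken in any way. The item
returns in $h_{v,k}$ hops, with one relay in each intermediate cell, along the
search path or, for ring search, any shortest path.

Let $S_v(t)$ be the number of caches due for inspection in rounds
$1,\dots,\min(t,D_v)$. Put $a=1$ for path-wise discovery and $a=2$ for ring
search. A path gains $\Theta(N)$ caches per round, and a ring search covers
the ball in \eqref{eq:ball}. Hence there are constants $c,C>0$ such that, for
integers $t\ge0$,
\begin{equation}\label{eq:S}
S_v(t)\le CNt^a,\qquad S_v(t)\ge cNt^a\ \text{ if }t<D_v.
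\end{equation}

\subsection{Content Distribution in Steady-State}

There is a fixed number $m$ of items, requested with fixed probabilities
$\alpha_k>0$ that sum to one. As in \cite{AWS}, each cache holds item $k$ with
probability $\rho^{(k)}(n)$, independently of the other caches. We write
\[
\rho=\min_k\rho^{(k)}(n),
\]
and call an item attaining the minimum the \emph{rarest} item. We assume
$\rho<1$, since otherwise there is no traffic.

\subsection{Performance Indices}

We follow \cite{AWS} in ignoring the traffic of request packets and in
treating each download as a separate flow.

\subsubsection{Throughput Capacity}
If every node consumes data at rate $\gamma$, the mean flow on a link $e$ is
\[
\gamma\sum_k\alpha_k\sum_v\Pr(\text{$e$ is a hop of $v$'s download of $k$}).
\]
The capacity $\gamma_{max}$ is the largest $\gamma$ for which an
interference-free schedule gives every link its mean flow.

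\subsubsection{Average Latency}
Each hop takes constant time, so latency is measured by
$E[h]=\frac1n\sum_k\alpha_k\sum_vE[h_{v,k}]$.

\subsubsection{Cell Load}
A download \emph{uses} a cell if one of its hops starts or ends there. The
load of cell $x$ is
\[
\Lambda(x)=\sum_k\alpha_k\sum_v\Pr(\text{$v$'s download of $k$ uses $x$}).
\]

\section{Theorem Statements and Proofs}\label{sec:thms}

The three scenarios of \cite{AWS} are:
\begin{itemize}
\item Scenario \textbf{i}: grid network, path-wise discovery.
\item Scenario \textbf{ii}: grid network, expanding ring search.
\item Scenario \textbf{iii}: random network with $N\ge(1+\epsilon)\ln n$,
path-wise discovery. Here the conclusions hold with probability tending to one
over the node positions.
\end{itemize}
With $C$ as in \eqref{eq:S}, define the \emph{search radius}
\begin{equation}\label{eq:ell}
\ell=\Big\lceil\min\big(L,(2C\rho N)^{-1/a}\big)\Big\rceil,
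\end{equation}
taking $\ell=L$ if $\rho=0$. Then $1\le\ell\le L$, and
\begin{equation}\label{eq:order}
\ell\equiv\max\big[1,\min\big(L,(\rho N)^{-1/a}\big)\big].
\end{equation}

\begin{theorem}\label{thm:lat}
In the model of Section \ref{sec:model}, for each scenario and all
$0\le\rho<1$,
\[
E[h]\equiv(1-\rho)\ell.
\]
In particular, if $\rho$ is bounded away from one,\footnote{This is how we
read the hypothesis $\rho^{(k)}(n)\nrightarrow1$ of \cite{AWS}. The factor
$1-\rho$ shows that the listed orders hold exactly under this condition.} the
latency is
\begin{itemize}
\item Scenario \textbf{i}: $\Theta(\min(\sqrt n,\frac1\rho))$.
\item Scenario \textbf{ii}: $\Theta(\min(\sqrt n,\frac1{\sqrt\rho}))$.
\item Scenario \textbf{iii}:
$\Theta(\max[1,\min(\frac1r,\frac1{\rho nr^2})])$.
\end{itemize}
\end{theorem}

The following lemma is all that we need to know about the search.

\begin{lemma}\label{lem:search}
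Let $\kappa=c/(2C)$. For every node $v$:
\begin{itemize}
\item[(a)] $\Pr(h_{v,k}>j\ell)\le(1-\rho)e^{-\kappa j}$ for every item $k$ and
integer $j\ge0$.
\item[(b)] With probability at least $(1-\rho)/2$, the search for the rarest
item finds no cached copy before round $\ell$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lat}]
By Lemma \ref{lem:search}(a),
\[
E[h_{v,k}]\le\ell\sum_{j\ge0}\Pr(h_{v,k}>j\ell)\preceq(1-\rho)\ell .
\]
For the lower bound, at most $O(Nt^2)$ nodes have $D_v\le t$. This follows
from \eqref{eq:ball} if $t\ge1$, and there are no such nodes if $t<1$. Since
$n\equiv NL^2$, there is a constant $\delta\in(0,1)$ such that at least half
the nodes have $D_v>\delta L$. On the event of Lemma \ref{lem:search}(b), such
a node needs at least $\min(\ell,D_v)\ge\delta\ell$ hops for the rarest item.
That item has weight at least $\min_k\alpha_k$, so
$E[h]\succeq(1-\rho)\ell$. The listed orders follow from \eqref{eq:order}.
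\end{IEEEproof}

\begin{theorem}\label{thm:cap}
In the model of Section \ref{sec:model}, for each scenario and all
$0\le\rho<1$,
\[
\gamma_{max}\equiv\frac1{(1-\rho)N\ell^2}.
\]
In particular, if $\rho$ is bounded away from one, the capacity is
\begin{itemize}
\item Scenario \textbf{i}: $\Theta(\max(\frac1n,\rho^2))$.
\item Scenario \textbf{ii}: $\Theta(\max(\frac1n,\rho))$.
\item Scenario \textbf{iii}:
$\Theta(\max[\frac1n,\min(\frac1{nr^2},\rho^2nr^2)])$.
\end{itemize}
\end{theorem}

Interference is local, so it is enough to find the busiest cell.

\begin{lemma}\label{lem:sched}
For any distribution of the cache contents,
$\gamma_{max}\equiv1/\max_x\Lambda(x)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cap}]
Suppose that $v$'s download of $k$ uses a cell $x$. It has at least one hop,
so $j\ell<h_{v,k}\le(j+1)\ell$ for some integer $j\ge0$, and then
$d(v,x)\le(j+1)\ell$. By \eqref{eq:ball} and Lemma \ref{lem:search}(a),
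\begin{align*}
\Lambda(x)
&\le\sum_k\alpha_k\sum_{j\ge0}\ \sum_{v:\,d(v,x)\le(j+1)\ell}
   \Pr(h_{v,k}>j\ell)\\
&\preceq(1-\rho)N\ell^2\sum_{j\ge0}(j+1)^2e^{-\kappa j}
 \preceq(1-\rho)N\ell^2 .
\end{align*}

The rarest item alone produces a load of this order. If $\ell=1$, each of the
$\Theta(N)$ nodes in a cell lacks that item with probability $1-\rho$, and its
download then uses the cell. If $\ell\ge2$, there are $\Theta(N\ell^2)$ nodes
with $D_v\le\ell-1$, by \eqref{eq:ball}. By Lemma \ref{lem:search}(b), each
fetches the item from the server, and so uses $s$, with probability at least
$(1-\rho)/2$.

Thus $\max_x\Lambda(x)\equiv(1-\rho)N\ell^2$, and Lemma \ref{lem:sched} gives
the capacity. Finally, by \eqref{eq:order}, $NL^2\equiv n$ and $N\le n$,
\[
\frac1{N\ell^2}\equiv
\max\Big[\frac1n,\min\Big(\frac1N,\frac{(\rho N)^{2/a}}N\Big)\Big],
\]
which gives the listed orders.
\end{IEEEproof}

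\section{Discussion}\label{sec:disc}

When $\rho$ is bounded away from one, the theorems give
$\gamma_{max}\equiv1/(NE[h]^2)$ in all three scenarios. In the symmetric model
of \cite{MY} the corresponding order is $1/(NE[h])$. The extra factor is the
cost of the server bottleneck. We now give two examples with unequal caches.
Neither is needed for the proofs above.

\subsection{Example 1}
\subsubsection{Network Model}
It is remarked in \cite{AWS} that the presence probabilities of an item need
only have the same order at all nodes. Keep the caches independent, and let
each hold item $k$ with its own probability between $\rho^{(k)}$ and
$\min(K\rho^{(k)},1-\eta)$, for constants $K\ge1$ and $\eta>0$.

\subsubsection{Results}
Replace $C$ by $KC$ in \eqref{eq:ell} and in $\kappa$. Lemma
\ref{lem:search}(a) uses only the lower bound on the probabilities, so it
still holds. The proof of part (b) gives $\eta/2$ in place of $(1-\rho)/2$,
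and a node lacks each item with probability at least $\eta$. The same
arguments therefore give all six orders.

\subsection{Example 2}
\subsubsection{Network Model}
Take a diamond grid of radius $R$, with a central server and path-wise
discovery. For $1\le i\le R$, level $i$ consists of the $4i$ nodes at distance
$i$ from the server. Each holds item $k$ independently with probability
$\rho_i^{(k)}$, and $\rho_0^{(k)}=1$. Splitting by the level $j$ of the first
copy gives
\[
E[h]=\frac1n\sum_k\alpha_k\sum_{i=1}^R4i\sum_{j=0}^{i-1}
(i-j)\rho_j^{(k)}\!\prod_{l=j+1}^i\!(1-\rho_l^{(k)}).
\]
Theorem 1 of \cite{AWS} states that $\gamma_{max}\equiv1/E[h]$.

\subsubsection{Results}
A download of $h\ge1$ hops uses $h+1$ of the $n$ cells. Hence the average load
is at least $E[h]$, and Lemma \ref{lem:sched} gives
\[
\gamma_{max}\preceq1/E[h].
\]
This bound is what the transport argument in \cite{AWS} establishes. The
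reverse bound is false. If all caches at positive levels are empty, then
$1/E[h]\equiv1/\sqrt n$, but the server supplies $n-1$ nodes, so
$\gamma_{max}\preceq1/n$. This agrees with Theorem 3 of the same paper.

Lemma \ref{lem:sched} also gives a formula that is sharp for the best choice
of paths. The mean number of downloads passing from level $j-1$ to level $j$
is
\[
F_j=\sum_k\alpha_k\sum_{i=j}^R4i\prod_{l=j}^i(1-\rho_l^{(k)}).
\]
Some node of level $j$ has load at least $F_j/(4j)$. So, for any shortest
paths and with $j/0=\infty$,
\begin{equation}\label{eq:levels}
\gamma_{max}\preceq\min_{1\le j\le R}\,j/F_j .
\end{equation}

To attain this order, run P\'olya's urn backwards in the quadrant
$\{(p,q):p\ge1,\,q\ge0\}$ and in its three rotations. From $(p,q)$ at level
$i\ge2$, step to $(p-1,q)$ with probability $(p-1)/(i-1)$, and otherwise to
$(p,q-1)$. From level $1$, step to the server. The probabilities of the steps
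into any node of level $i-1\ge1$ add up to $i/(i-1)$, so a uniform position on
one level leads to a uniform position on the next. Miss probabilities depend
only on levels, and therefore all nodes of level $j$ have the same load. It is
at most $(F_j+F_{j+1})/(4j)$, where $F_{R+1}=0$, and the center has load
$F_1$. By Lemma \ref{lem:sched}, these paths attain the order in
\eqref{eq:levels}.

\section{Conclusion And Future Work}\label{sec:concl}

For a fixed catalog and independent caches with a common presence probability
for each item, the six laws of \cite{AWS} follow from two estimates on a
single search and a count of the nodes in a ball. Independence is an
assumption of the model. Storing an item along its delivery path correlates
nearby caches, and it would be useful to know which replacement policies still
satisfy a version of Lemma \ref{lem:search}.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:search}]
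(a) The probability is zero if $j\ell\ge D_v$. Otherwise, the item must be
absent from $v$'s own cache and from $S_v(j\ell)$ others. By \eqref{eq:S},
\[
\Pr(h_{v,k}>j\ell)\le(1-\rho)^{1+S_v(j\ell)}
\le(1-\rho)e^{-c\rho N(j\ell)^a}.
\]
This settles $j=0$. If $j\ge1$, then $\ell<D_v\le L$, so \eqref{eq:ell} gives
$\rho N\ell^a\ge1/(2C)$. The claim follows since $j^a\ge j$.

(b) By the union bound, \eqref{eq:S} and \eqref{eq:ell}, the probability that
some cache of rounds $1,\dots,\ell-1$ holds the rarest item is at most
\[
\rho S_v(\ell-1)\le C\rho N(\ell-1)^a\le\tfrac12 .
\]
Independently, $v$'s own cache lacks it with probability $1-\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:sched}]
A download that uses $x$ has one or two hops with an end in $x$. So the mean
flows on the links with an end in $x$ add up to between $\gamma\Lambda(x)$ and
$2\gamma\Lambda(x)$.

The senders on these links lie in a region of diameter $O(r)$. By the triangle
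inequality, simultaneous successful senders are at least $\Delta r$ apart.
Hence only $O(1)$ of the links can operate at once, and every achievable rate
satisfies $\gamma\Lambda(x)\preceq W$.

Conversely, color the cells by their two coordinates modulo a constant $M$,
large enough that distinct cells of one color are at least $(2+\Delta)r$
apart. Activate the $M^2$ colors in turn, with one sender in each active cell.
No transmissions interfere, and each cell has rate $W/M^2$ to divide among its
outgoing links. This is enough whenever $2\gamma\max_x\Lambda(x)\le W/M^2$.
\end{IEEEproof}

\end{document}
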